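# Matched Stepsizes for All-Order Bias Removal in Q-Learning with Tied Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

When optimal actions are tied, Q-learning with constant stepsize $\alpha$ can have a stationary bias of order $\sqrt\alpha$. This leading term is known, but it does not tell us how far Richardson–Romberg extrapolation can reduce the bias. The usual higher-order analysis differentiates the update at its fixed point, which is impossible at a tie. We determine the form of the expansion to every order. For asynchronous Q-learning along a Markovian trajectory, with smooth reward densities and any pattern of ties, the bias has an asymptotic series in $\alpha^{j/2}(\log\alpha)^l$ with $0\le l\le\max(j-4,0)$. In particular, the first four terms are pure powers. A corresponding expansion holds for every stationary moment. Two, three and four stepsizes reduce the bias to $O(\alpha)$, $O(\alpha^{3/2})$ and $O(\alpha^2)$, and an example shows that the first two orders are sharp. Explicit weights, independent of the decision process, reach any prescribed order. Adding Gaussian noise to the rewards extends this guarantee to all reward laws with finite moments of every order.

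## 1 Introduction

Q-learning [1] with a constant stepsize $\alpha$ forgets its initialization geometrically and then fluctuates around the optimal value $Q^*$. Averaging removes the fluctuation but leaves a stationary bias $b(\alpha)$. Richardson–Romberg extrapolation reduces this bias by combining runs with different stepsizes. It needs the functional form of $b(\alpha)$, but not the coefficients.

If every state has a unique optimal action, the update is linear near $Q^*$ and the bias is $O(\alpha)$ [5]. Ties change this picture, and they arise whenever a symmetry of the environment exchanges two optimal actions. Then $Q^*$ lies where several linear pieces of the Bellman operator meet, and the iterates keep crossing between them. Zhang, Huo, Chen and Xie [6] showed that the bias can then have order $\sqrt\alpha$. Zhang and Xie [7] treated Markovian noise and proposed three stepsizes to cancel both $\sqrt\alpha$ and $\alpha$.

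These results identify the leading term. To our knowledge, no further term was known at a tie. The accuracy of the three-stepsize scheme was therefore open, as was the question of whether more stepsizes keep helping. The obstacle is regularity. The limiting diffusion has a drift with kinks, while each additional term of a classical expansion requires more derivatives of the solution of its Poisson equation.

We show that an expansion nevertheless exists to every order:
$$
b(\alpha)\sim b_1\alpha^{1/2}+b_2\alpha+b_3\alpha^{3/2}+b_4\alpha^2+\alpha^{5/2}(b_{5,0}+b_{5,1}\log\alpha)+\cdots. \tag{1}
$$
The proof never constructs the diffusion. It compares the chains with stepsizes $\alpha$ and $\lambda^2\alpha$ in matched coordinates, where their common leading operator cancels. To any prescribed accuracy, what remains is a polynomial in $\lambda$ and $\log\lambda$. This property forces (1).

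**Contributions.**

1. Every stationary moment has a complete expansion, for arbitrary ties and Markovian sampling, with an explicit bound on the powers of the logarithm.
2. Universal extrapolation weights remove the bias to any order without knowledge of the ties.
3. With enough stepsizes, the averaged estimator has mean-square error $O(1/n)$ for every choice $\alpha=n^{-a}$ with $0<a<1$.

**Sharpness.** In an example with one state and four actions, $b_1,b_2,b_3$ are all nonzero. The worst-case orders of the two- and three-stepsize schemes are therefore exactly $\alpha$ and $\alpha^{3/2}$.

## 2 Model and Stationary Target

Let $\mathcal S$ be a finite state space with finite action sets. Index the $d$ state–action pairs by $i=(s,a)$. Write $|\cdot|$ for the maximum norm and $t_+=\max(t,0)$. Under a behavior policy $\mu$, the transition $e=(s,a,s')$ has probability $p_e=\mu(a\mid s)p(s'\mid s,a)$ from state $s$. It carries a fresh random reward whose law depends on $e$, and a discount $\gamma_e\in[0,\gamma]$ with $\gamma<1$. The usual discounted problem has $\gamma_e=\gamma$, while $\gamma_e=0$ models the end of an episode.

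Let $Q^*$ solve the Bellman optimality equation and put $v^*(s)=\max_aQ^*(s,a)$. At step $n$, Q-learning changes only coordinate $i_n=(s_n,a_n)$:
$$
Q_{n+1}(i_n)=Q_n(i_n)+\alpha\Big[r_n+\gamma_{e_n}\max_aQ_n(s_{n+1},a)-Q_n(i_n)\Big]. \tag{2}
$$

**Assumption 2.1 (Exploration and smooth rewards).** Every action has positive probability under $\mu$, and the state chain is irreducible and aperiodic. Each reward law has a Schwartz density: it is smooth, and it and all its derivatives decay faster than every power.

The noise at the fixed point is $w_n=r_n+\gamma_{e_n}v^*(s_{n+1})-Q^*(i_n)$. It has mean zero given the past and $i_n$. Let $\rho_e$ be its density given $e_n=e$. Near zero, the error $x_n=Q_n-Q^*$ follows the *tangent recursion*
$$
x_{n+1}(i_n)=x_n(i_n)+\alpha\,[w_n+h_{e_n}(x_n)],\qquad
h_e(x)=\gamma_e\max_{a'\in\mathcal A^*(s')}x(s',a')-x(s,a), \tag{3}
$$
where $\mathcal A^*(s')$ is the set of optimal actions. Each $h_e$ is continuous, and linear on each of finitely many polyhedral cones.

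**Lemma 2.2 (Stability and localization).** For each $p\ge1$ there are $c,C>0$, independent of $\alpha\in(0,1]$, such that both the error of (2) and the recursion (3) satisfy the following.

(a) $\|x_n\|_{L^p}\le C(|x_0|+\sqrt\alpha)$.

(b) Copies started at $(x,s)$ and $(x',s')$ can be coupled so that $\|x_n-x_n'\|_{L^p}\le Ce^{-c\alpha n}(|x|+|x'|+\sqrt\alpha)$. If $s=s'$, the last factor can be replaced by $|x-x'|$.

(c) The chain $(x_n,s_n)$ has a unique stationary law. Each stationary moment of $x$ differs between the two recursions by $O(\alpha^N)$ for every $N$.

Appendix A gives the proof. Let $Q^{(\alpha)}$ have the stationary law of (2). Our targets are
$$
b(\alpha)=\mathbb EQ^{(\alpha)}-Q^*,\qquad Y_\alpha=(Q^{(\alpha)}-Q^*)/\sqrt\alpha .
$$
Constants may depend on the decision process, the behavior policy, the moment considered and the order of expansion.

## 3 Why Half-Integer Powers Appear Across Stepsizes

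The normalized error has spread of order one and steps of order $\sqrt\alpha$. A kink looks the same at every scale between these two. The two extreme scales produce powers of $\sqrt\alpha$, and integration over the intermediate scales can produce logarithms.

**Theorem 3.1 (Complete stationary expansion).** Under Assumption 2.1, for every polynomial $f$ on $\mathbb R^d$ there are univariate polynomials $q_0,q_1,\ldots$ with $\deg q_j\le(j-3)_+$ such that, for every $N\ge1$, as $\alpha\to0$,
$$
\mathbb Ef(Y_\alpha)=\sum_{j=0}^{N-1}\alpha^{j/2}q_j(\log\alpha)+O\big(\alpha^{N/2}|\log\alpha|^{(N-3)_+}\big).
$$

Thus the pattern of ties affects the coefficients, but one list of basis functions serves all patterns.

The proof has three steps. First, Appendix B eliminates the high frequencies of a test function, which leaves an effective operator on smooth functions. Second, Appendix C expands this operator. Each of its terms integrates a piecewise polynomial against kernels at several scales. Once the scales are ordered, a triangular change of variables fixes all the kinks, and the integral becomes smooth in the scale ratios. Third, Appendix D subtracts the effective operators at two stepsizes and solves for one stationary law in terms of the other.

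Taking $f$ to be a coordinate gives (1).

**Corollary 3.2 (Bias expansion).** There are vector-valued polynomials $b_j$ with $\deg b_j\le(j-4)_+$ such that, for every $N\ge1$,
$$
b(\alpha)=\sum_{j=1}^N\alpha^{j/2}b_j(\log\alpha)+O\big(\alpha^{(N+1)/2}|\log\alpha|^{(N-3)_+}\big).
$$

## 4 Removing the Bias

On a geometric grid of stepsizes, each term of the expansion satisfies a known linear recurrence. Define weights $c_0,\ldots,c_K$ by
$$
\Pi_N(y)=\sum_{k=0}^Kc_ky^k=\prod_{j=1}^N\left(\frac{y-2^j}{1-2^j}\right)^{1+(j-4)_+}. \tag{4}
$$

**Theorem 4.1 (Extrapolation to any order).** Under Assumption 2.1,
$$
\sum_{k=0}^Kc_k\,\mathbb EQ^{(4^k\alpha)}=Q^*+O\big(\alpha^{(N+1)/2}|\log\alpha|^{(N-3)_+}\big).
$$

A simple root cancels a power, and a repeated root also cancels its logarithms. Appendix E gives the calculation. The scheme uses $O(N^2)$ stepsizes, and its first cases are as follows.

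| Number of stepsizes | Remaining bias |
|---|---|
| 1 | $O(\alpha^{1/2})$ |
| 2 | $O(\alpha)$ |
| 3 | $O(\alpha^{3/2})$ |
| 4 | $O(\alpha^2)$ |
| 5 | $O(\alpha^{5/2}\log(1/\alpha))$ |

The learner can enforce the density assumption. Adding independent centered Gaussian noise of any fixed positive variance to each reward leaves $Q^*$ unchanged. It turns every reward law with all moments finite, including a point mass, into one with a Schwartz density.

**Algorithm 1 (Matched-stepsize Q-learning).** The inputs are an order $N$, a stepsize $\alpha<4^{-K}$ and a trajectory of length $2n$.

1. Unless the rewards are known to have Schwartz densities, add Gaussian noise to them.
2. For $k=0,\ldots,K$, run (2) on the trajectory with stepsize $4^k\alpha$.
3. Average the iterates $n,\ldots,2n-1$ of run $k$ to obtain $\bar Q_k$.
4. Return $\widehat Q=\sum_kc_k\bar Q_k$.

## 5 Error Propagation and Finite Samples

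The error of Algorithm 1 has three sources: sampling, residual bias and initialization.

**Corollary 5.1 (Mean-square error).** Suppose that Assumption 2.1 holds after step 1. For a fixed initialization,
$$
\mathbb E|\widehat Q-Q^*|^2\le C\Big[\frac1n+\alpha^{N+1}|\log\alpha|^{2(N-3)_+}+e^{-c\alpha n}\Big].
$$
In particular, the error is $O(1/n)$ if $\alpha=n^{-a}$ with $0<a<1$ and $N+1>1/a$.

When $b_1\ne0$, a single run with such a stepsize has squared bias of order $n^{-a}$. Extrapolation restores the parametric rate while allowing a mixing time that is an arbitrarily small power of $n$. The proof is in Appendix E.

## 6 A Worked Example

Take one state and four actions chosen uniformly. Actions 1, 2 and 3 end the episode. They share a Schwartz reward density with mean zero, variance one and higher cumulants $\kappa_3,\kappa_4$. Action 4 has discount $\gamma>0$ and a Gaussian reward of mean $-1$. Then $Q^*=(0,0,0,-1)$.

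**Proposition 6.1 (Three nonzero terms).** For an absolute constant $C_0$, the fourth coordinate of $b(\alpha)$ is
$$
\gamma\sqrt{\frac\alpha2}\left[\frac3{2\sqrt\pi}+\frac{\sqrt6\,\kappa_3}{18\pi}\sqrt\alpha+\Big(\frac{12-\kappa_4}{32\sqrt\pi}+C_0\kappa_3^2\Big)\alpha+O(\alpha^{3/2})\right].
$$

For a slightly skewed Gaussian mixture close to the standard normal law, all three coefficients are nonzero. For $N=1,2$, extrapolation multiplies the term $\alpha^{(N+1)/2}$ by $\Pi_N(2^{N+1})\ne0$. The first three rows of the table are therefore sharp. Appendix E proves the proposition.

## 7 Related Work

The upward bias caused by maximizing noisy value estimates is classical [2]. Stepsize expansions and extrapolation were developed for smooth stochastic differential equations by Talay and Tubaro [3] and for stochastic gradient descent by Dieuleveut, Durmus and Bach [4]. Huo, Chen and Xie [8] obtained an all-order expansion for linear recursions with Markovian noise. For Q-learning, [5] treats the locally linear case. The closest works are [6, 7], which establish the leading behavior at nonsmooth fixed points. Our noise assumption is stronger than theirs, and our conclusion concerns every subsequent order.

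Several tools come from elsewhere. Appendix A uses the noise decomposition of Tsitsiklis [9]. The elimination of high frequencies is a form of the Feshbach–Schur reduction. The ordering of scales is Hepp's sector decomposition [10], which we combine with Fourier–Motzkin elimination. Zhao and Ni [11] cancel the tangent term of a score field at a junction by subtracting two scales in common normalized coordinates. Appendix D uses such a subtraction for operators.

## 8 Limitations and Conclusion

**Limitations.** The results concern tabular Q-learning under a fixed behavior policy. For discrete rewards they apply to the algorithm with added noise, and we make no claim about the unmodified algorithm. Constants depend on the reward densities and the smallest positive action gap, so they are not uniform over near-ties. The series is asymptotic, and we do not claim that it converges. We bound the logarithmic degrees but do not show that a logarithm actually occurs.

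**Conclusion.** Ties change the powers that appear in the bias of Q-learning, but with smooth rewards they place no limit on the order of extrapolation. One explicit family of weights works for every pattern of ties.

## Appendix A. Proof of Stability and Localization

Call a block of steps *covering* if it updates every coordinate. Fix $L$ such that, from any state, the next $L$ steps are covering with probability at least $1/2$.

Suppose that an adapted sequence $\Delta_n$ changes only in coordinate $i_n$ at step $n$, and that for some $\delta_n\ge0$,
$$
|\Delta_{n+1}(i_n)|\le(1-\alpha)|\Delta_n(i_n)|+\alpha\gamma|\Delta_n|+\alpha\delta_n .
$$
Then $|\Delta_{n+1}|\le|\Delta_n|+\alpha\delta_n$. Considering the last update of each coordinate in a block gives
$$
|\Delta_{n+L}|\le\big(1-\alpha(1-\gamma)\mathbf 1_{\text{covering}}\big)|\Delta_n|+\alpha\sum_{k=n}^{n+L-1}\delta_k .
$$
The conditional $p$th moment of the first factor is at most $1-\alpha(1-\gamma)/2$. Minkowski's inequality and iteration yield
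$$
\|\Delta_n\|_{L^p}\le Ce^{-c\alpha n}|\Delta_0|+C\sup_k\|\delta_k\|_{L^p}. \tag{5}
$$

*Part (a).* Let $W_0=0$ and $W_{n+1}(i_n)=(1-\alpha)W_n(i_n)+\alpha w_n$, with the other coordinates unchanged. Fix $i$ and an integer $p$, and put $U_n=(W_n(i)/\sqrt\alpha)^{2p}$. Since $w_n$ is centered, the binomial formula and Young's inequality bound the conditional mean of $U_{n+1}$, given the past and $i_n=i$, by $(1-\alpha/2)U_n+C\alpha$. The value of $U$ does not change before the first update of $i$ in a block. Hence $\mathbb EU_{n+L}\le(1-\alpha/4)\mathbb EU_n+C\alpha$, and $\|W_n\|_{L^{2p}}\le C\sqrt\alpha$. Apply (5) with $\Delta_n=x_n-W_n$ and $\delta_n=|W_n|$.

*Part (b).* If $s=s'$, use the same data for both copies and apply (5) with $\delta_n=0$. Otherwise, run them independently until the states meet, and use the same data afterward. If they have met by time $\lfloor n/2\rfloor$, use (a) at that time and then (5). The complementary event has probability at most $Ce^{-cn}$, and (a) with Cauchy–Schwarz bounds its contribution.

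*Part (c).* The chains are Feller, so (a) gives a stationary law with $\|x\|_{L^p}\le C\sqrt\alpha$ for each $p$. The coupling gives uniqueness and convergence of moments. The two updates agree on some ball $|x|\le c_*$. Start both recursions at zero with the same data. Their difference satisfies (5) with $\delta_n=2|x_n|\mathbf 1\{|x_n|>c_*\}$, whose $L^p$ norm is $O(\alpha^N)$ for every $N$ by (a). Let $n\to\infty$. ∎

From now on we work with the tangent recursion.

## Appendix B. Reduction to Smooth Functions

### B.1 Scales and norms

Let $\varepsilon,g\in(0,1]$ be independent parameters, and put
$$
\alpha=\varepsilon^2g,\qquad z=\frac{x}{\varepsilon g},\qquad \omega(z)=1+\sqrt g\,|z|=1+\frac{|x|}{\sqrt\alpha}.
$$
One step adds $\varepsilon(w+\varepsilon g\,h_e(z))$ to coordinate $i$ of $z$. Let $P$ be the transition operator of $(z_n,s_n)$ and $\pi_\varepsilon$ its stationary law. We suppress the dependence on $g$.

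A function of $(z,s)$ is viewed as a column vector indexed by $s$. Scalar functions are identified with those that do not depend on $s$. For continuous complex-valued functions, set $\|f\|_p=\sup|f|/\omega^p$. We say that a linear operator $K$ is $O(a)$ if for every $p$ there are $p'$ and $C$, **independent of $\varepsilon$ and $g$**, such that
$$
\|Kf\|_{p'}\le Ca\|f\|_p .
$$
These bounds multiply under composition. We use the same notation for functionals. By Lemma 2.2, $\pi_\varepsilon=O(1)$.

Call $a(\xi)=\int e^{\mathrm i\xi\cdot y}\,\mathfrak m(dy)$ a *moment symbol* if $\mathfrak m$ is a finite complex measure with all absolute moments finite, or a matrix of such measures. Write $a(D)f(z)=\int\mathfrak m(dy)f(z+y)$. Since $\omega(z+y)\le\omega(z)(1+|y|)$, we have $a(tD)=O(1)$ uniformly in $t\in(0,1]$. The bound is also uniform over bounded sets of Schwartz symbols.

### B.2 The walk without drift

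Let $P_0$ be the transition operator with every $h_e$ replaced by zero. Then $P_0=M(\varepsilon D)$, where
$$
M(k)_{ss'}=\sum_{e=(s,a,s')}p_e\,\hat\rho_e(k_{sa}),\qquad \hat\rho_e(t)=\int e^{\mathrm itu}\rho_e(u)\,du .
$$
Let $\nu$ be the stationary row vector of $M(0)$, and put $\Gamma(k)=I-M(k)+\mathbf 1\nu$. The matrix $\Gamma(0)$ is invertible. Choose $\vartheta>0$ such that $\Gamma(k)$ is invertible for $|k|\le5\vartheta$. Fix a smooth $\chi$ that equals one for $|\xi|\le\vartheta/2$ and zero for $|\xi|\ge\vartheta$. Set $\psi(k)=1-\nu\Gamma(k)^{-1}\mathbf 1$.

**Lemma B.1 (Resolvent).** The matrix $R(k)=(I-M(k))^{-1}$ exists for $k\neq0$, and $(1-\chi)R$ is a moment symbol. Moreover, $\psi(k)=O(|k|^2)$, and $\eta^2R(\eta k)$ extends smoothly to $\eta\in[0,1]$, $k\ne0$.

*Proof.* Split $M^L=M_c+M_r$ according to whether the path of $L$ transitions is covering. A covering path contributes its probability times the characteristic function of a Schwartz density on $\mathbb R^d$. Hence $M_c$ is Schwartz, and the maximum-row-sum norm of $M(k)^L$ is bounded away from one outside any neighborhood of zero. Therefore $R=(\sum_{j<L}M^j)(I-M^L)^{-1}$ exists for $k\ne0$, and
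$$
(I-M^L)^{-1}=(I-M_r)^{-1}+(I-M^L)^{-1}M_c(I-M_r)^{-1}.
$$
The measure of $M_r$ has row masses at most $1/2$, so that of $M_r^n$ has $p$th moments $O(n^p2^{-n})$. The first term is thus a moment symbol. The second becomes Schwartz after multiplication by $1-\chi$.

The identity $\Gamma\mathbf 1=\mathbf 1+(I-M)\mathbf 1$ gives $\psi=\nu\Gamma^{-1}(I-M)\mathbf 1$. Since $\nu\Gamma(0)^{-1}=\nu$ and the noise is centered,
$$
\psi(k)=\tfrac12\sum_{s,a}\nu(s)\mu(a\mid s)\,\mathbb E[w^2\mid s,a]\,k_{sa}^2+O(|k|^3).
$$
The quadratic form is positive definite. For $k\ne0$, the function $\eta^{-2}\psi(\eta k)$ is therefore smooth and nonzero near $\eta=0$. The last claim follows from the Sherman–Morrison formula $R=\Gamma^{-1}+\Gamma^{-1}\mathbf 1\nu\Gamma^{-1}/\psi$. ∎

Let $\mathcal B$ be the space of continuous scalar functions of polynomial growth whose Fourier transforms are supported in $|\xi|\le\vartheta$. It contains all polynomials. For $f\in\mathcal B$ we have $f=\chi(D/4)f$, so $\|\nabla f\|_p\le C\|f\|_p$. Define multipliers $G,S,E,\Psi$ by the symbols
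$$
\begin{aligned}
G&:\ \chi(\xi)\Gamma(\varepsilon\xi)^{-1}+(1-\chi(\xi))R(\varepsilon\xi), &\qquad S&:\ \chi(\xi)\,\nu\Gamma(\varepsilon\xi)^{-1},\\
E&:\ \chi(\xi/4)\,\Gamma(\varepsilon\xi)^{-1}\mathbf 1, & \Psi&:\ \chi(\xi/4)\,\psi(\varepsilon\xi).
\end{aligned}
$$
The range of $S$ lies in $\mathcal B$. From $(I-M)\Gamma^{-1}=I-\mathbf 1\nu\Gamma^{-1}$ we obtain
$$
(I-P_0)G=I-S,\qquad (I-P_0)E=\Psi. \tag{6}
$$

### B.3 The drift

Put $V=P-P_0$. The drift replaces $\rho_e(u)$ by $\rho_e(u-y)$, where $y=\varepsilon gh_e(z)$ satisfies $|y|\le2\varepsilon\sqrt g\,\omega(z)$. The Taylor remainder of order $\ell$ in $y$, integrated in absolute value against $(1+|u|)^p$, is at most $C|y|^\ell(1+|y|)^p$. Hence, for every $\ell\ge1$,
$$
V=\sum_{j=1}^{\ell-1}\sum_e(\varepsilon gh_e)^j\,\theta_{e,j}(\varepsilon D)+O(\varepsilon^\ell g^{\ell/2}). \tag{7}
$$
Here, for $e=(s,a,s')$, the matrix $\theta_{e,j}(k)$ has the single nonzero entry $p_e(\mathrm ik_{sa})^j\hat\rho_e(k_{sa})/j!$ in position $(s,s')$. It is a moment symbol that vanishes at zero. This expansion differentiates only the reward density.

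We distinguish three types of multiplier, each of which is $O(1)$:

- *outer:* $a(D;\varepsilon)$, with $a$ smooth and compactly supported on $\mathbb R^d\times[0,1]$;
- *annular:* $\int_\varepsilon^1a(tD;\varepsilon/t)\,dt$, with $a$ as above and vanishing near $\xi=0$;
- *inner:* $a(\varepsilon D)$, with $a$ a fixed moment symbol.

Let $\theta=\theta_{e,j}$. The operators $S$, $E$, $\varepsilon^{-2}\Psi$ and $\varepsilon^{-1}\theta(\varepsilon D)E$ are outer. With $\zeta(\xi)=-\xi\cdot\nabla\chi(\xi)$, the symbol of $G$ equals
$$
\chi(\xi)\Gamma(\varepsilon\xi)^{-1}+\int_\varepsilon^1\zeta(t\xi)R(\varepsilon\xi)\frac{dt}t+(1-\chi(\varepsilon\xi))R(\varepsilon\xi).
$$
Put $k=t\xi$ and $\eta=\varepsilon/t$. By Lemma B.1, $\zeta(k)R(\eta k)$ is $(t/\varepsilon)^2$ times a symbol in a bounded Schwartz family, so $G=O(\varepsilon^{-2})$. Also,
$$
\frac\varepsilon t\,\theta(\varepsilon\xi)\zeta(t\xi)R(\varepsilon\xi)=\zeta(k)\,[\eta^{-1}\theta(\eta k)]\,[\eta^2R(\eta k)]
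$$
is smooth in $(k,\eta)$. Consequently,
$$
\varepsilon\,\theta(\varepsilon D)G=\text{outer}+\text{annular}+\varepsilon\cdot\text{inner}. \tag{8}
$$
Multiplication by $gh_e$ is $O(\sqrt g)$. Using (7) with $\ell=3$ gives
$$
VG=O(\sqrt g),\qquad VE=O(\varepsilon^2). \tag{9}
$$

### B.4 The effective operator

Fix an integer $m\ge3$ and define $A_\varepsilon:\mathcal B\to\mathcal B$ by
$$
A_\varepsilon=\varepsilon^{-2}\Big[\Psi-S\sum_{k=0}^{m-1}(VG)^kVE\Big]. \tag{10}
$$

**Proposition B.2 (Effective Poisson equation).** On $\mathcal B$, we have $\pi_\varepsilon A_\varepsilon=O(g^{m/2})$. There is also a linear map $T_\varepsilon:\mathcal B\to\mathcal B$ with
$$
T_\varepsilon=O(g^{-3/2}),\qquad A_\varepsilon T_\varepsilon=I-\pi_\varepsilon+O(g^{(m-1)/2}).
$$

*Proof.* For $\phi\in\mathcal B$, put $y=\sum_{k<m}(VG)^kVE\phi$. By (6) and telescoping,
$$
(I-P)(E\phi+Gy)=\varepsilon^2A_\varepsilon\phi-(VG)^mVE\phi .
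$$
The left side has stationary mean zero, so (9) proves the first claim.

For $f\in\mathcal B$ with $\|f\|_p\le1$, let $u=\varepsilon^2\sum_{n\ge0}(P^nf-\pi_\varepsilon f)$. Lemma 2.2, the gradient bound on $\mathcal B$ and $\varepsilon^2/\alpha=1/g$ give
$$
\|u\|_{p+1}\le Cg^{-3/2},\qquad |u(z,s)-u(z',s)|\le Cg^{-1}|z-z'|\,(\omega(z)+\omega(z'))^p .
$$
The drift displaces $z$ by at most $2\varepsilon^2\sqrt g\,\omega(z)$. Hence the map $f\mapsto Vu$ is $O(\varepsilon^2g^{-1/2})$.

Set $u_1=u-GVu$. Since $(I-P)u=\varepsilon^2(f-\pi_\varepsilon f)$, identity (6) gives
$$
(I-P_0)u_1=q,\qquad q:=\varepsilon^2(f-\pi_\varepsilon f)+SVu\in\mathcal B .
$$
The matrix $I-M(\varepsilon\xi)$ is smooth and invertible away from zero. The Fourier transform of $u_1$ is therefore supported in $|\xi|\le\vartheta$. Define $T_\varepsilon f=\phi:=q+\nu u_1\in\mathcal B$. The preceding bounds give $T_\varepsilon=O(g^{-3/2})$.

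By construction $\Gamma(\varepsilon D)u_1=\phi\mathbf 1$, so $u_1=E\phi$ and $\Psi\phi=q$. Iterating $Vu=VE\phi+(VG)Vu$ gives
$$
Vu=\sum_{k<m}(VG)^kVE\phi+(VG)^mVu .
$$
Thus $A_\varepsilon\phi=f-\pi_\varepsilon f+\varepsilon^{-2}S(VG)^mVu$, and (9) bounds the last term. ∎

## Appendix C. Expansion of the Effective Operator

**Proposition C.1.** For all $m$ and $N$ there are operators $A_{j,l}:\mathcal B\to\mathcal B$, which are $O(1)$ and depend on $g$ but not on $\varepsilon$, such that
$$
A_\varepsilon=\sum_{j=0}^{N-1}\ \sum_{l=0}^{(j-3)_+}\varepsilon^j(\log\varepsilon)^lA_{j,l}+O(\varepsilon^{N-1/2}). \tag{11}
$$

The outer multiplier $\varepsilon^{-2}\Psi$ has such an expansion by Taylor's theorem. In the rest of (10), substitute (7) with $\ell=N+2m$. Since $G=O(\varepsilon^{-2})$, the terms containing a remainder are $O(\varepsilon^N)$. Apply (8) and take matrix entries. What remains is a finite sum of products
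$$
K_0H_0K_1H_1\cdots K_kH_kK_{k+1}. \tag{12}
$$
Each $H_l$ multiplies by a positive integer power of some $gh_e$, and each $K_l$ is a scalar multiplier of one of the three types. The first and last multipliers are outer. The symbol of $K_0$ is supported in $|\xi|\le\vartheta$, and we absorb the spare nonnegative powers of $\varepsilon$ into it.

It suffices to expand (12) applied to $\phi\in\mathcal B$ and evaluated at $z$. In this appendix, *bounded* means bounded by $C\omega(z)^{p'}\|\phi\|_p$, uniformly in $g$ and all scales.

### C.1 Ordering the scales

Suppose that (12) has $r$ annular factors. Split their scale integrals into $r!$ orderings. In one ordering, label the scales so that $1=t_0\ge t_1\ge\cdots\ge t_r\ge t_{r+1}=\varepsilon$, and put $\beta_l=t_l/t_{l-1}$. The contribution of this ordering is
$$
\int_{\beta\in(0,1]^{r+1}:\ \beta_1\cdots\beta_{r+1}=\varepsilon}F(\beta)\prod_{l=1}^r\frac{d\beta_l}{\beta_l},\qquad F=t_1\cdots t_r\,J(\beta). \tag{13}
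$$
Here $J(\beta)$ is (12) with each annular integral replaced by its integrand. If $r=0$, then (13) means $F(\varepsilon)$.

### C.2 Smoothness in the scale ratios

**Lemma C.2 (Triangular form).** Consider a set defined by finitely many homogeneous linear inequalities, strict or not, in $(y_1,\ldots,y_n,v)$. For every $v$ and almost every $y$, its indicator equals a fixed finite linear combination of functions
$$
\mathbf 1_\Omega(v)\prod_{a\in\mathcal I}\mathbf 1\{y_a>\ell_a(y_{a+1},\ldots,y_n,v)\}, \tag{14}
$$
where $\mathcal I\subset\{1,\ldots,n\}$, the $\ell_a$ are linear forms and $\Omega$ is invariant under positive dilations.

*Proof.* Up to a null set in $y_1$, every inequality involving $y_1$ has indicator $\mathbf 1\{y_1>\ell\}$ or $1-\mathbf 1\{y_1>\ell\}$, with $\ell$ linear in the other variables. Expand the product of these indicators. A nonempty product $\prod_b\mathbf 1\{y_1>\ell^{(b)}\}$ equals
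$$
\sum_b\mathbf 1\{y_1>\ell^{(b)}\}\,\mathbf 1\{b\text{ is the first index maximizing }\ell^{(b)}\}.
$$
The last condition is a system of homogeneous linear inequalities in the remaining variables. Induct on $n$. ∎

**Lemma C.3.** The function $J$ extends smoothly to $[0,1]^{r+1}$, and each of its derivatives is bounded.

*Proof.* Write $J$ as an integral over the point $x$ at which $H_0$ is evaluated and over the displacements made by $K_1,\ldots,K_k$. Collect the inner displacements in a vector $v$. List the other scalar variables as $y_1,\ldots,y_n$: first the $d$ coordinates of $x$, then the outer displacements, then the annular displacements by decreasing scale. Give $y_a$ the scale $\tau_a=1$ in the first two groups, and the corresponding $t_l$ in the third.

The product of the $H_l$ is $g^h$ times a fixed function of $(y,v)$ that is a polynomial of degree at most $h$ on each of finitely many polyhedral cones. Here $h$ is the sum of the exponents. By Lemma C.2, we may replace this function by one such polynomial times (14). The null sets do not matter, because the outer and annular kernels have densities.

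Rescale $y_a=\tau_au_a$ and $v=\varepsilon v'$. Then $v'$ is integrated against a fixed measure with all moments. The other kernels are Schwartz functions of $x-z$ and $u_{d+1},\ldots,u_n$. They depend smoothly on $\beta$, since $\varepsilon$ and each $\varepsilon/t_l$ are monomials in $\beta$. Now substitute
$$
\tilde u_a=u_a-\ell_a\Big(\frac{\tau_{a+1}}{\tau_a}u_{a+1},\ldots,\frac{\tau_n}{\tau_a}u_n,\frac{\varepsilon}{\tau_a}v'\Big),
$$
with $\ell_a=0$ for $a\notin\mathcal I$. Because the scales decrease, every ratio here is a monomial in $\beta$. The substitution is triangular with unit diagonal. Its Jacobian is one, and its inverse has coefficients polynomial in $\beta$. The domain becomes $\{\tilde u_a>0\text{ for }a\in\mathcal I,\ v'\in\Omega\}$, which does not depend on $\beta$.

We may therefore differentiate under the integral. The block of the substitution acting on the first $d$ variables does not depend on $\beta$. Thus, at fixed $(\tilde u,v')$, every $\beta$-derivative of $u$ of positive order is at most $C(|u_{d+1}|+\cdots+|u_n|+|v'|)$.

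All derivatives of $K_{k+1}\phi$, in space and in $\varepsilon$, are at most $C\omega^p\|\phi\|_p$. The polynomial factor and its derivatives, multiplied by $g^h$, are at most $\omega(z)^h$ times a polynomial in $|x-z|,|u_{d+1}|,\ldots,|u_n|,|v'|$. The kernels integrate all these polynomial factors, which proves the bounds. ∎

### C.3 Vanishing at small scales

**Lemma C.4.** If $r\ge1$, then $J/t_r^3$ is bounded.

*Proof.* Split the product at the annular factor of scale $t_r$:
$$
J=\int f_1(x)\,\big(a(t_rD;\varepsilon/t_r)f_2\big)(x)\,dx .
$$
Here $f_2$ is the part to its right applied to $\phi$, and $f_1$ is the kernel at $z$ of the part to its left.

The function $f_1$ is obtained from a Schwartz kernel centered at $z$ by multiplying by functions $gh_e$ and convolving with measures whose moments are uniformly controlled. Hence, for every $n$ and almost every $x$,
$$
|f_1(x)|+|\nabla f_1(x)|\le C_n\,\omega(z)^h(1+|x-z|)^{-n}.
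$$

For a locally Lipschitz $f$ whose Hessian is a measure, put
$$
[f]_x=\operatorname*{ess\,sup}_{B(x,1)}(|f|+|\nabla f|)+|\nabla^2f|(B(x,1)).
$$
The product rule gives $[ff']_x\le C[f]_x[f']_x$. The Hessian of $h_e$ has bounded density with respect to surface measure on finitely many hyperplanes, so $[gh_e]_x\le C\omega(x)$. Our convolutions preserve bounds of the form $[f]_x\le C\omega(x)^p$. It follows that $[f_2]_x\le C\omega(x)^{p+h}\|\phi\|_p$.

Since $a$ vanishes near zero, we can write $a(\xi)=\sum_{b,c}\xi_b\xi_c^2\,a_b(\xi)$, where $a_b=\xi_ba/\|\xi\|_2^4$ is smooth and compactly supported. This extracts $t_r^3$ and three derivatives. Put one derivative on $f_1$ and two on $f_2$, and apply the two bounds above. ∎

Since $t_l=\beta_1\cdots\beta_l$, the quotient of $F$ by $\prod_{l=1}^r\beta_l^{\,r-l+4}$ is bounded. By smoothness,
$$
\partial_{\beta_l}^nF\big|_{\beta_l=0}=0\qquad\text{for }l\le r\text{ and }n<r-l+4. \tag{15}
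$$

### C.4 Integrating over the scales

Apply Taylor's formula of order $N$ in each variable. This writes $F$ as a finite sum of terms
$$
F_{\mathbf n}(\beta)\prod_{l=1}^{r+1}\beta_l^{n_l},\qquad 0\le n_l\le N,
$$
where $F_{\mathbf n}$ is bounded and depends only on the $\beta_l$ with $n_l=N$. By (15), in a nonzero term each value $j<N$ occurs among the $n_l$ at most $1+(j-3)_+$ times. Indeed, it can occur at $l=r+1$, and otherwise only where $r-l+4\le j$.

Put $\beta_l=e^{-y_l}$ and $y=\log(1/\varepsilon)$. The contribution of one term to (13) is a convolution on the half-line, evaluated at $y$. Its factors are the exponentials $e^{-n_ly}$ with $n_l<N$ and, if some $n_l=N$, one further function of size $O((1+y)^re^{-Ny})$. If all $n_l=N$, the whole term is a remainder.

By partial fractions, the convolution of the exponentials is a sum over $j<N$ of $e^{-jy}$ times a polynomial whose degree is less than the multiplicity of $j$. Convolution with the further function preserves this form up to $O(e^{-(N-1/2)y})$, as one sees by extending the integral over that function's argument to infinity. The polynomial degrees are at most $(j-3)_+$.

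All coefficients and remainders are linear in $\phi$ and obey the stated weighted bounds. For fixed $g$, the coefficients are obtained successively as weighted-norm limits of elements of $\mathcal B$ as $\varepsilon\to0$, so they lie in $\mathcal B$. This proves Proposition C.1. ∎

## Appendix D. Proof of the Complete Expansion

Let $\mathcal P$ be the span of the functions $\lambda^j(\log\lambda)^l$ with $j\ge0$ and $0\le l\le(j-3)_+$. It is invariant under dilations. It is also an algebra, because $(j-3)_++(j'-3)_+\le(j+j'-3)_+$. Let $\mathcal P_H$ be the finite-dimensional subspace with $j\le H$.

Fix the polynomial $f$. Let $\mathcal F(\sigma)$ be the stationary mean of $f(x/\sigma)$ for the tangent recursion with stepsize $\sigma^2$.

### D.1 Comparing two stepsizes

**Lemma D.1.** For every $N$ there is an $H$ such that, for all small $\sigma$, some $p_\sigma\in\mathcal P_H$ satisfies
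$$
\sup_{1\le\lambda\le4}|\mathcal F(\lambda\sigma)-p_\sigma(\lambda)|\le C\sigma^N .
$$

*Proof.* Choose $\varepsilon$ and $g$ so that $g=\varepsilon^{1/3}$ and $\sigma^2=\varepsilon^2g$. Thus $\sigma=\varepsilon^{7/6}$. Represent the stepsize $\lambda^2\sigma^2$ by the pair $(\lambda\varepsilon,g)$, with the same $g$. Then
$$
\mathcal F(\lambda\sigma)=\pi_{\lambda\varepsilon}f_g,\qquad f_g(z)=f(\sqrt g\,z)\in\mathcal B,\qquad \|f_g\|_{\deg f}\le C .
$$

In the difference $A_\varepsilon-A_{\lambda\varepsilon}$, the leading term of (11) cancels, so the difference is $O(\varepsilon)$. Hence
$$
B_\lambda:=(A_\varepsilon-A_{\lambda\varepsilon})T_\varepsilon=O(\varepsilon g^{-3/2})=O(\varepsilon^{1/2}).
$$
Proposition B.2, applied at both $\varepsilon$ and $\lambda\varepsilon$, gives on $\mathcal B$
$$
\pi_{\lambda\varepsilon}-\pi_\varepsilon=\pi_{\lambda\varepsilon}A_\varepsilon T_\varepsilon+O(g^{(m-1)/2})=\pi_{\lambda\varepsilon}B_\lambda+O(g^{(m-3)/2}).
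$$
Take $m=12N+3$ and iterate this identity $4N$ times:
$$
\pi_{\lambda\varepsilon}=\sum_{k=0}^{4N-1}\pi_\varepsilon B_\lambda^k+O(\varepsilon^{2N}).
$$

Now use (11) to order $2N+1$. It gives $B_\lambda=\widetilde B_\lambda+O(\varepsilon^{2N})$, where $\widetilde B_\lambda$ is a finite sum of functions in $\mathcal P_{2N}$ times operators on $\mathcal B$ that do not depend on $\lambda$. Both $B_\lambda$ and $\widetilde B_\lambda$ are $O(1)$, so their fixed powers also differ by $O(\varepsilon^{2N})$. The function
$$
p_\sigma(\lambda)=\sum_{k<4N}\pi_\varepsilon\widetilde B_\lambda^kf_g
$$
belongs to $\mathcal P_{8N^2}$, and $\varepsilon^{2N}\le\sigma^N$. ∎

### D.2 From local approximations to one series

The coefficients of $p_\sigma$ may depend on $\sigma$. Overlapping ranges of $\lambda\sigma$ force them to be consistent.

Write $p_n$ for $p_{2^{-n}}$, and let $(Up)(\lambda)=p(\lambda/2)$. On $[2,4]$, both $p_{n+1}$ and $Up_n$ approximate $\mathcal F(\lambda2^{-n-1})$. The supremum on this interval is a norm on $\mathcal P_H$, so in any norm on that space,
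$$
p_{n+1}=Up_n+\delta_n,\qquad \delta_n=O(2^{-nN}).
$$
Use a superscript $(j)$ for the component with power $\lambda^j$. On this component, $U$ is $2^{-j}$ times a unipotent matrix. Hence $\|U^k\|\le C(1+|k|)^H2^{-jk}$ there, for all $k\in\mathbb Z$.

If $j<N$, the sequence $U^{-n}p_n^{(j)}$ converges to some $p^{(j)}$, and
$$
p_n^{(j)}=U^np^{(j)}-\sum_{k\ge n}U^{n-k-1}\delta_k^{(j)}=U^np^{(j)}+O(2^{-nN}).
$$
If $j\ge N$, forward iteration gives $p_n^{(j)}=O(n^{H+1}2^{-nN})$. Since $(U^np)(\lambda)=p(\lambda2^{-n})$, we conclude that
$$
\mathcal F(\sigma)=\sum_{j<N}p^{(j)}(\sigma)+O(\sigma^{N-1/2}).
$$

Each $p^{(j)}(\sigma)$ is $\sigma^j$ times a polynomial in $\log\sigma$ of degree at most $(j-3)_+$. Expansions of this form are unique, so the terms are real and do not depend on $N$. Expanding one order further improves the remainder to $O(\sigma^N|\log\sigma|^{(N-3)_+})$. Put $\sigma=\sqrt\alpha$ and use Lemma 2.2(c) to return to Q-learning. This proves Theorem 3.1. ∎

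## Appendix E. Extrapolation and the Example

### E.1 Proof of Theorem 4.1

We have $\sum_kc_k=\Pi_N(1)=1$. For $1\le j\le N$, the multiplicity of the root $2^j$ in (4) gives $\sum_kc_kk^l2^{jk}=0$ for all $l\le(j-4)_+$. Therefore
$$
\sum_kc_k(4^k\alpha)^{j/2}\,b_j(\log\alpha+k\log4)=0 .
$$
Only the remainder in Corollary 3.2 survives. ∎

### E.2 Proof of Corollary 5.1

For a stationary run, Lemma 2.2 gives
$$
\big|\mathbb E[x_k\mid x_0,s_0]-b(\alpha)\big|\le Ce^{-c\alpha k}(|x_0|+\sqrt\alpha).
$$
The lag-$k$ covariance of each coordinate is thus at most $C\alpha e^{-c\alpha k}$ in absolute value, and an average of $n$ iterates has variance at most $C/n$. Coupling the actual run with a stationary one changes its tail average by at most $Ce^{-c\alpha n}$ in $L^2$. Combine the $K+1$ runs by Minkowski's inequality, which does not require independence, and apply Theorem 4.1. ∎

### E.3 Proof of Proposition 6.1

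By Lemma 2.2(c), we may use the tangent recursion. Stationarity gives $\mathbb Ex(4)=\gamma\,\mathbb E\max_{i\le3}x(i)$. Conditioning on the action sequence and letting time tend to infinity shows that $x(1),x(2),x(3)$ are independent copies of $\alpha\sum_{k\ge0}(1-\alpha)^kw_k$, with independent centered rewards $w_k$. This variable has variance $v=\alpha/(2-\alpha)$ and standardized cumulants
$$
\tilde\kappa_3=\tfrac{2\sqrt2}3\kappa_3\sqrt\alpha\,(1+O(\alpha)),\qquad \tilde\kappa_4=\kappa_4\alpha\,(1+O(\alpha)).
$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\mathrm{He}_j$ be the Hermite polynomials. In $L^1((1+|t|)\,dt)$, the standardized density has the Edgeworth expansion
$$
\varphi\Big[1+\frac{\tilde\kappa_3}6\mathrm{He}_3+\frac{\tilde\kappa_4}{24}\mathrm{He}_4+\frac{\tilde\kappa_3^2}{72}\mathrm{He}_6\Big]+O(\alpha^{3/2}). \tag{16}
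$$
To verify this, write its characteristic function as $\prod_k\hat\rho(a_k\xi)$, with $a_k=\sqrt{\alpha(2-\alpha)}(1-\alpha)^k$. For $|\xi|\le\alpha^{-1/12}$, Taylor expansion of the logarithm gives the transform of (16) with error $O(\alpha^{3/2}e^{-\xi^2/4})$, and likewise for two derivatives.

For larger $|\xi|$, use $|\hat\rho(t)|\le(1+ct^2)^{-1}$, which holds for every Schwartz density. The first $\lfloor1/\alpha\rfloor$ factors bound the product and its first two derivatives by $C\alpha^{-1}(1+c\alpha\xi^2)^{-1/(2\alpha)}$. On this range, the $L^2$ norm of the bound is smaller than every power of $\alpha$. Plancherel's theorem and Cauchy–Schwarz now give (16).

Let $Z_1,Z_2,Z_3$ be independent standard normal variables, and put $u(t)=\mathbb E\max(t,Z_2,Z_3)$. Then $u''=2\Phi\varphi$ and $\mathbb Eu(Z_1)=3/(2\sqrt\pi)$. Gaussian integration by parts gives
$$
\mathbb E[\mathrm{He}_3(Z_1)u(Z_1)]=\int2t\,\Phi\varphi^2=\int\varphi^3=\frac1{2\pi\sqrt3},
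$$
$$
\mathbb E[\mathrm{He}_4(Z_1)u(Z_1)]=\int2(t^2-1)\Phi\varphi^2=-\frac1{4\sqrt\pi}.
$$
Integrating the maximum against the product of three copies of (16) yields, for an absolute constant $C_1$,
$$
\mathbb E\max_{i\le3}x(i)=\sqrt v\left[\frac3{2\sqrt\pi}+\frac{\tilde\kappa_3}{4\pi\sqrt3}-\frac{\tilde\kappa_4}{32\sqrt\pi}+C_1\tilde\kappa_3^2+O(\alpha^{3/2})\right].
$$
Substitute the cumulants and $\sqrt v=\sqrt{\alpha/2}\,(1+\alpha/4+O(\alpha^2))$. ∎
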